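\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Velocity-aided Attitude Estimation without a Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constant-gain velocity-aided attitude observer of Hua, Martin and Hamel is known to be almost globally asymptotically stable under a restriction on its gains. For exact measurements and a non-vertical magnetic field, we prove that it is almost globally asymptotically stable whenever it is locally asymptotically stable, and we determine all such gains. When the linearization is Hurwitz, the result is robust to small time-varying gain perturbations and sensor errors. It follows that an invariant Kalman filter with constant, horizontally isotropic weights and a fixed yaw gain converges almost globally. An example with anisotropic gains and a steep magnetic field shows that the isotropy cannot simply be dropped.
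\end{abstract}

\section{Introduction}

An accelerometer indicates the vertical only while the vehicle carrying it accelerates little. On a turning aircraft or a walking robot, a velocity sensor is therefore added to the inertial unit, and attitude and velocity are estimated together. We consider the case where the velocity is measured in the body frame, for instance by a Doppler sensor.

Bonnabel, Martin and Rouchon \cite{BMR} introduced a family of invariant observers on $\mathbb R^3\times\mathrm{SO}(3)$ for this problem. They proved local convergence, observed a large domain of attraction in simulation, and left the global behavior open. Hua, Martin and Hamel \cite{HMH} established almost global stability for two members of the family. Their Observer~1 has constant gain matrices, built from four positive scalars $k_1^v,k_2^v,k_1^r,k_2^r$, and their Theorem~1 requires
\begin{equation}\label{old}
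g\,k_1^r\le k_1^vk_2^v .
\end{equation}
This forces the poles of the linearized error to be real. To allow arbitrary stable poles, they added a term quadratic in the velocity error (Observer~2), noting that it may amplify noise. Benallegue et al.\ \cite{BBCC} treated the tilt part of Observer~1 for $k_2^v=0$ and $gk_1^r\le(k_1^v)^2$, which allows damping ratios down to $1/2$. To our knowledge, almost global stability of Observer~1 has been proved only in these two regions.

Other designs avoid gain restrictions by enlarging the state. Martin et al.\ \cite{MSHH} obtain global exponential convergence in $\mathbb R^9$, with an attitude reconstruction that can be discontinuous. The two-step observers of \cite{BBCC}, and recent designs for related sensors \cite{NBH,BBH}, place a linear estimator in front of an attitude filter. The invariant extended Kalman filter corrects the attitude directly, but its general stability theorem \cite{BB} is local.

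We show that neither a quadratic term nor additional states are needed. Theorem~\ref{T1} states that Observer~1 is almost globally asymptotically stable \emph{if and only if}
\begin{equation}\label{new}
k_1^v>0,\qquad k_1^v+k_2^v\ge0,\qquad k_1^r>0,\qquad k_2^r>0 .
\end{equation}
This includes all positive gains, a range of negative $k_2^v$, and the boundary where the linearization is undamped. The proof uses a non-quadratic function that decreases along the solutions that are bounded for all real times. For $k_1^v+k_2^v>0$, Theorem~\ref{T2} extends the result to small time-varying gain perturbations and sensor errors. Section~\ref{examples} applies it to Kalman gains, whose limits always violate \eqref{old} when the sensor weights are isotropic. It also shows that local stability does not imply almost global stability in the larger family of \cite{BMR}.

\section{Preliminary Material}

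\subsection{Notation}
\begin{itemize}
\item $e_1,e_2,e_3$ is the standard basis, $y_\times$ is the matrix of $y\times\cdot$, and $\pi_y=I-yy^T$ for $y$ in the unit sphere $\mathbb S^2$.
\item An equilibrium is \emph{almost globally asymptotically stable} if it is asymptotically stable and the complement of its basin has measure zero.
\item A solution is \emph{entire} if it is defined for all $t\in\mathbb R$.
\end{itemize}

\subsection{System Equations and Measurements}
Let $R\in\mathrm{SO}(3)$ be the attitude. Let $v$, $\omega$ and $a_{\mathcal B}$ be the velocity, angular velocity and specific acceleration in the body frame, with $\omega$ and $a_{\mathcal B}$ continuous in time. On a flat, non-rotating Earth with gravity $g>0$,
\begin{equation}\label{plant}
\dot v=v\times\omega+a_{\mathcal B}+gR^Te_3,\qquad \dot R=R\omega_\times .
\end{equation}
The sensors provide $v,\omega,a_{\mathcal B}$ and $m_{\mathcal B}=R^Tm_{\mathcal I}$. The magnetic field $m_{\mathcal I}$ is constant and not vertical. We take $e_1$ along magnetic north, so that $m_{\mathcal I}=(m_1,0,m_3)^T$ with $m_1>0$. Measurements are exact unless stated otherwise.

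\section{Observer Design and Analysis}

\subsection{Invariant Observer}
With $x=\hat R(v-\hat v)$ and $3\times3$ gain matrices $K,M$, consider the following observer from the family of \cite{BMR}:
\begin{equation}\label{obs}
\left\{\begin{aligned}
\dot{\hat v}&=\hat v\times\omega+a_{\mathcal B}+g\hat R^Te_3+\hat R^TKx,\\
\dot{\hat R}&=\hat R\omega_\times+\Omega_\times\hat R,\\
\Omega&=(Mx)\times e_3+k_2^r\,\big(e_3^T(\hat Rm_{\mathcal B}\times m_{\mathcal I})\big)e_3 .
\end{aligned}\right.
\end{equation}
\emph{Observer~1} of \cite{HMH} is the case
\begin{equation}\label{iso}
K=K_0:=k_1^vI+k_2^v\pi_{e_3},\qquad M=M_0:=k_1^r\pi_{e_3}.
\end{equation}
We allow its four gains to be any real numbers. The third row of $M$ plays no role, so \eqref{iso} describes all constant gains that commute with the rotations and reflections fixing $e_3$.

\begin{lem}[\cite{BMR,HMH}]\label{Lerr}
The errors $x$ and $Q=\hat RR^T$ satisfy
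\begin{equation}\label{err}
\begin{gathered}
\dot x=\Omega\times x+g(Qe_3-e_3)-Kx,\qquad \dot Q=\Omega_\times Q,\\
\Omega=(Mx)\times e_3-k_2^rm_1(m_1Q_{21}+m_3Q_{23})e_3 .
\end{gathered}
\end{equation}
For Observer~1, whatever the magnetometer output, the tilt errors $\bar v=Q^Tx$ and $\bar\gamma=Q^Te_3$ satisfy
\begin{equation}\label{tilt}
\dot{\bar v}=g(e_3-\bar\gamma)-k_1^v\bar v-k_2^v\pi_{\bar\gamma}\bar v,\qquad
\dot{\bar\gamma}=k_1^r\pi_{\bar\gamma}\bar v .
\end{equation}
\end{lem}
\begin{proof}
Differentiating $x$ and $Q$ along \eqref{plant} and \eqref{obs} gives \eqref{err}. Hence $\dot{\bar v}=g(e_3-\bar\gamma)-Q^TKQ\bar v$ and $\dot{\bar\gamma}=-Q^T(\Omega\times e_3)=Q^T\pi_{e_3}MQ\bar v$. Finally, $Q^T\pi_{e_3}Q=\pi_{\bar\gamma}$.
\end{proof}

\subsection{Reduction to the Gravity Direction}
Assume \eqref{new} throughout this subsection. Put $\nu=\sqrt{gk_1^r}$, use $\nu t$ as the time variable, and set
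\[
u=\frac{k_1^r}{\nu}\bar v,\qquad k=\frac{k_1^v}{\nu}>0,\qquad b=\frac{k_1^v+k_2^v}{\nu}\ge0,\qquad p=u^T\bar\gamma,\qquad w=u-p\bar\gamma .
\]
Then \eqref{tilt} becomes
\begin{equation}\label{norm}
\dot u=e_3-\bar\gamma-bw-kp\bar\gamma,\qquad \dot{\bar\gamma}=w .
\end{equation}
Its only equilibria are $N=(0,e_3)$ and $S=(2e_3/k,-e_3)$. Define
\[
c=1-k(b-k),\qquad s=1-e_3^T\bar\gamma\in[0,2],\qquad z=ku-e_3+\bar\gamma,\qquad q=z^T\bar\gamma=kp+s .
\]
Condition \eqref{old} reads $c\le0$. In the remaining case we use the following constraint.

\begin{lem}\label{Lq}
Solutions of \eqref{norm} are bounded for $t\ge0$, uniformly over bounded sets of initial conditions. If $c\ge0$, then $q\ge0$ along every bounded entire solution.
\end{lem}
\begin{proof}
Since $\dot u=-z-(b-k)w$, we have
\begin{equation}\label{zdot}
\dot z=-kz+cw .
\end{equation}
Thus $y=z-c\bar\gamma$ satisfies $\dot y=-ky-kc\bar\gamma$, and $|y(t)|\le|c|+e^{-k(t-t_0)}|y(t_0)|$ for $t\ge t_0$. This proves the first claim. For a bounded entire solution, letting $t_0\to-\infty$ gives $|y|\le|c|$. If $c\ge0$, then $q=c+y^T\bar\gamma\ge0$.
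\end{proof}

The next proposition is the main step.

\begin{propo}\label{P1}
Let $k>0$ and $b\ge0$. Every nonconstant bounded entire solution of \eqref{norm} tends to $S$ as $t\to-\infty$ and to $N$ as $t\to+\infty$.
\end{propo}
\begin{proof}
Let $\mathcal A$ be the union of the orbits of bounded entire solutions. It suffices to find a continuous function $W$ on $\mathcal A$ that is strictly decreasing along nonconstant solutions and satisfies $W(N)<W(S)$. Indeed, each of the two limit sets of a bounded entire solution is a connected invariant subset of $\mathcal A$ on which $W$ is constant. Each is therefore a single equilibrium, and monotonicity decides which one.

\smallskip\noindent$\bullet$ \emph{Case $c<0$.} Take $W=\frac12|z|^2-cs$, a multiple of the Lyapunov function of \cite{HMH}. From \eqref{zdot}, $\dot s=-w_3$ and $z^Tw=k|w|^2-w_3$, we get
\[
\dot W=-k|z|^2+ck|w|^2 .
\]
This is negative except at equilibria, and $W(N)=0<-2c=W(S)$.

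\smallskip\noindent$\bullet$ \emph{Case $c\ge0$.} Put
\[
H=\tfrac12|w|^2+s,\qquad r=\sqrt{2H+p^2}=\sqrt{|u|^2+|e_3-\bar\gamma|^2}.
\]
Using $\dot s=-w_3$ and $u_3-w_3=p(1-s)$, we obtain from \eqref{norm}
\begin{align}
\dot p&=|w|^2-q,& r\dot r&=-b|w|^2-pq,\label{id1}\\
\dot H&=-(b+p)|w|^2,& \tfrac{d}{dt}(bs-u_3)&=-s+kp(1-s).\label{id2}
\end{align}
The set $\{H=0\}$ is the invariant line $\{\bar\gamma=e_3,\ w=0\}$, on which $\dot p=-kp$. Its only bounded entire solution is $N$, so $H>0$ on $\mathcal A\setminus\{N\}$. On $\{H>0\}$ define the $C^1$ function
\begin{equation}\label{V}
V=\int_k^r\frac{\max(\rho,k)}{\rho}\,d\rho+\frac k2\log\!\big(2H+\min(p,0)^2\big)+bs-u_3 .
\end{equation}
Since $V\to-\infty$ at $N$, the function $W=e^V$, extended by $W(N)=0$, is continuous on $\mathcal A$, and $W(S)>0$. We estimate $\dot V$ on $\mathcal A\setminus\{N\}$, where $q\ge0$ by Lemma~\ref{Lq}. Write $\ell=\max(r,k)$.

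\emph{Suppose $p\le0$.} The logarithmic term in \eqref{V} is $k\log r$, and $-s+kp(1-s)=-q+kp(2-s)$. By \eqref{id1} and \eqref{id2},
\begin{equation}\label{neg}
\dot V\le-q\Big(1-\frac{(\ell+k)|p|}{r^2}\Big)-k|p|(2-s).
\end{equation}
We claim that $(\ell+k)|p|<r^2$. This is clear if $p=0$, so let $p<0$. From $q\ge0$ we have $k|p|\le s\le H=\frac12(r^2-p^2)$. If $r\le k$, then
\[
(\ell+k)|p|=2k|p|\le r^2-p^2<r^2 .
\]
If $r\ge k$, then
\[
(\ell+k)|p|\le r|p|+\tfrac12(r^2-p^2)=r^2-\tfrac12(r-|p|)^2<r^2,
\]
because $H>0$ implies $|p|<r$. This proves the claim. Hence $\dot V\le0$, with equality only if $q=0$ and $p(2-s)=0$. These two conditions force $s\in\{0,2\}$.

\emph{Suppose $p>0$.} Put
\[
\sigma=s/H\in[0,1],\qquad \theta=p/r\in(0,1),\qquad D=k\ell\theta^2>0 .
\]
Then $|w|^2/(2H)=1-\sigma$ and $pq\ge kp^2$. By \eqref{id1} and \eqref{id2},
\begin{align}
\dot V&=-\frac{\ell}{r^2}\big(b|w|^2+pq\big)-k(b+p)(1-\sigma)-s+kp(1-s)\notag\\
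&\le-D-kp(1-\sigma)-\sigma H+kp\notag\\
&=-(1-\sigma)D-\sigma(D+H-kp).\label{pos}
\end{align}
Substituting $H=\frac12r^2(1-\theta^2)$ and $p=r\theta$ gives
\[
D+H-kp=
\begin{cases}
r(1-\theta)\big(\tfrac12r(1+\theta)-k\theta\big),& r\ge k,\\[3pt]
\tfrac12(k\theta-r)^2+\tfrac12\theta^2(k^2-r^2),& r<k .
\end{cases}
\]
Both expressions are positive, so $\dot V<0$ by \eqref{pos}.

Thus $V$ is nonincreasing along solutions in $\mathcal A\setminus\{N\}$. If it is constant on a time interval, then $q=0$ and $s\in\{0,2\}$ on that interval. So $\bar\gamma$ is constant and $w=0$. Since $H>0$, we get $s=2$ and $p=-2/k$, and the solution is $S$. Hence $W$ has the required properties.
\end{proof}

\begin{propo}\label{P2}
Let $k>0$ and $b\ge0$. The equilibrium $N$ of \eqref{norm} is asymptotically stable, and every solution converges to $N$ or to $S$. The linearization at $S$ has a positive eigenvalue.
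\end{propo}
\begin{proof}
Suppose $N$ is not stable. Then there are $\varepsilon\in(0,1)$ and solutions $\xi_j$ with $\xi_j(0)\to N$ that first reach $r=\varepsilon$ at times $t_j$. By continuous dependence, $t_j\to\infty$. By Lemma~\ref{Lq}, a subsequence of $\xi_j(t_j+\cdot)$ converges locally uniformly to a bounded entire solution with $r(0)=\varepsilon$ and $r(t)\le\varepsilon$ for $t\le0$. Since $r\ge2$ at $S$, this contradicts Proposition~\ref{P1}.

The forward limit set of any solution is a nonempty compact union of bounded entire orbits. By Proposition~\ref{P1}, it either equals $\{S\}$ or contains $N$. In the second case, stability implies convergence to $N$. Solutions starting near $N$ stay near $N$, so they converge to it.

At $S$, the linearized equations are $\dot{\bar\gamma}_i=w_i$ and $\dot w_i=\bar\gamma_i-(b-2/k)w_i$ for $i=1,2$, together with a vertical mode of eigenvalue $-k$. The polynomial $\lambda^2+(b-2/k)\lambda-1$ has a positive root.
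\end{proof}

\subsection{Stability Analysis of the Full Observer}
We need a standard fact about unstable equilibria, in a form that allows time dependence.

\begin{lem}\label{Lnull}
Let $f$ be a smooth vector field on a manifold, with an equilibrium whose Jacobian has an eigenvalue of positive real part. There are a compact neighborhood $U$ of this equilibrium and $\varepsilon>0$ with the following property. Let $\tilde f(t,\xi)$ be a forward complete vector field, with $\tilde f$ and $\partial_\xi\tilde f$ continuous, that is $\varepsilon$-close to $f$ in $C^1(U)$ for all large $t$. Then the initial conditions whose $\tilde f$-solutions eventually stay in $U$ form a null set.
\end{lem}
\begin{proof}
Work in a chart, and let $A$ be the Jacobian. Choose $\beta>0$ such that $A-\beta I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric matrix $P$ and a vector $h$ with
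\[
A^TP+PA>2\beta P,\qquad h^TPh>0 .
\]
The matrix inequality holds for all matrices near $A$. Take for $U$ a small closed ball, and take $\varepsilon$ small.

For a large integer $j$, let $Z_j$ be the closed set of states at time $j$ whose solutions stay in $U$ for $t\ge j$. By the mean value formula, the difference $\Delta$ of two such solutions satisfies $\frac d{dt}\Delta^TP\Delta\ge2\beta\Delta^TP\Delta$. Since $\Delta$ is bounded, $\Delta(j)^TP\Delta(j)\le0$. So each line parallel to $h$ meets $Z_j$ at most once, and $Z_j$ is null by Fubini's theorem. The flow from time $0$ to time $j$ is a diffeomorphism onto its image, so the preimage of $Z_j$ is null. Take the union over $j$.
\end{proof}

\begin{theo}\label{T1}
Consider system \eqref{plant} and Observer~1 with arbitrary real gains. The equilibrium $(x,Q)=(0,I)$ of \eqref{err} is almost globally asymptotically stable if and only if \eqref{new} holds. Otherwise it is not even locally asymptotically stable. Under \eqref{new}:
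\begin{enumerate}
\item Every solution of \eqref{err} converges to one of exactly four equilibria, given by $Q\in\mathrm{SO}(3)$ diagonal and $x=g(Qe_3-e_3)/k_1^v$. The three other than $(0,I)$ are unstable.
\item The equilibrium $(0,I)$ is locally exponentially stable if and only if $k_1^v+k_2^v>0$.
\item If $m_{\mathcal B}$ is replaced by any continuous signal, $(\hat v,\hat R^Te_3)$ is unchanged. Its difference from $(v,R^Te_3)$ tends to zero for almost every initial estimate.
\end{enumerate}
\end{theo}
\begin{proof}
For $\bar\gamma$ near $\pm e_3$, the angle $\psi=\arg(Q_{11}+iQ_{21})$ is well defined, and $(\bar v,\bar\gamma,\psi)$ are coordinates for the error. When $\bar\gamma=\pm e_3$ and $\bar v$ is vertical, we have $M_0x=0$, $Q_{23}=0$ and $Q_{21}=\sin\psi$. Hence, near $N$ and near $S$,
\begin{equation}\label{yaw}
\dot\psi=-\kappa\sin\psi+\epsilon,\qquad \kappa=k_2^rm_1^2,
\end{equation}
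where $|\epsilon|$ is at most a constant times the distance of the tilt error from that equilibrium. Since \eqref{tilt} does not involve $\psi$, the Jacobian at each equilibrium is block triangular. At $(0,I)$, for all real gains, its characteristic polynomial is
\begin{equation}\label{char}
(\lambda+\kappa)(\lambda+k_1^v)\big(\lambda^2+(k_1^v+k_2^v)\lambda+gk_1^r\big)^2 .
\end{equation}

\emph{Necessity.} If one of $k_1^v$, $k_1^v+k_2^v$, $k_1^r$, $k_2^r$ is negative, then \eqref{char} has a root with positive real part. If $k_1^v=0$, every point $(\alpha e_3,I)$ is an equilibrium. If $k_2^r=0$, so is $(0,Q)$ for every rotation $Q$ about $e_3$. If $k_1^r=0$, then $\bar\gamma$ is constant. In none of these cases is $(0,I)$ asymptotically stable.

\emph{Sufficiency.} Assume \eqref{new}. We use the following property of \eqref{yaw}, obtained from the sign of its right-hand side.
\begin{quote}
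$(*)$ Let $0<\alpha<\pi/2$ and suppose $|\epsilon|\le\frac12\kappa\sin\alpha$ from some time on. From that time, the arc $|\psi|\le\alpha$ is forward invariant, and $\psi$ eventually stays either in this arc or in the arc $|\psi-\pi|\le\alpha$.
\end{quote}
By Proposition~\ref{P2}, the tilt error converges to $N$ or $S$, so $\epsilon\to0$. By $(*)$, $\psi$ tends to $0$ or $\pi$. This gives convergence to one of the four listed equilibria. The stability of $N$ and the invariance in $(*)$ give the stability of $(0,I)$, and hence its asymptotic stability.

The two equilibria above $S$ have a positive eigenvalue by Proposition~\ref{P2}. The one above $N$ with $\psi=\pi$ has the eigenvalue $\kappa>0$. By Lemma~\ref{Lnull} with $\tilde f=f$, these three attract only a null set.

An equilibrium of a smooth vector field is locally exponentially stable exactly when its Jacobian is Hurwitz, so item~2 follows from \eqref{char}. Item~3 follows from $\hat v=v-R^T\bar v$ and $\hat R^Te_3=R^T\bar\gamma$, because \eqref{tilt} holds for any magnetometer output.
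\end{proof}

\noindent{\bf Remark.} By \eqref{char}, the vertical pole, the yaw pole and the repeated pair of horizontal poles can be assigned independently. The horizontal pair may have any natural frequency and any damping ratio. This is the freedom for which \cite{HMH} introduced Observer~2.

\medskip
We now allow imperfect gains and sensors. Suppose \eqref{obs} is run with continuous matrices $K(t),M(t)$ and with the measurements $v+d_v$, $\omega+d_\omega$, $a_{\mathcal B}+d_a$, $m_{\mathcal B}+d_m$. The gains and the errors $d_v,d_\omega,d_a,d_m$ are continuous functions of time that do not depend on the estimate. We keep the notation $x=\hat R(v-\hat v)$ for the true error, and put
\[
d=(d_v,\ d_\omega,\ d_a-d_\omega\times v,\ d_m).
\]
The next result is in the spirit of the robustness theorem of Angeli and Praly \cite{AP}; we give a direct proof.

\begin{theo}\label{T2}
Assume \eqref{new} with $k_1^v+k_2^v>0$. There are $\delta,\Gamma>0$, depending only on the four gains, $g$ and $m_{\mathcal I}$, such that the following holds. If
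\[
\limsup_{t\to\infty}\big(|K(t)-K_0|+|M(t)-M_0|+|d(t)|\big)<\delta,
\]
then, for almost every initial estimate,
\[
\limsup_{t\to\infty}\big(|x|+|Q-I|\big)\le\Gamma\limsup_{t\to\infty}|d| .
\]
If moreover $d\equiv0$, then $(x,Q)$ converges exponentially to $(0,I)$ for almost every initial estimate.
\end{theo}
\begin{proof}
Let $\Omega_d$ be the value of $\Omega$ computed from the corrupted measurements. The error equations are
\begin{align*}
\dot x&=\Omega_d\times x+g(Qe_3-e_3)-K(x+QRd_v)-QR(d_a-d_\omega\times v),\\
\dot Q&=(\Omega_d+QRd_\omega)_\times Q .
\end{align*}
Since $x^T(\Omega_d\times x)=0$, solutions exist for all $t\ge0$. Also $K_0$ is positive definite. So, for small $\delta$, the error $x$ eventually stays in a ball that depends neither on $\delta$ nor on the solution. On compact sets and for large $t$, the vector field differs from that of Observer~1 by $O(\delta)$ in the $C^1$ norm. In particular, the tilt error eventually solves \eqref{tilt} up to an additive term $O(\delta)$.

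Fix $\eta>0$. The Jacobian at $N$ is Hurwitz. A sublevel set of a quadratic Lyapunov function therefore gives an open neighborhood $U_N$ of $N$, of diameter less than $\eta$, that is forward invariant under all sufficiently small perturbations of \eqref{tilt}. We claim that, for $\delta$ small enough, every tilt error eventually stays in $U_N$ or eventually stays within distance $\eta$ of $S$.

Otherwise there are $\delta_j\to0$ and corresponding tilt errors $\xi_j$ that eventually avoid $U_N$, but are farther than $\eta$ from $S$ at arbitrarily late times. Choose such a time $t_j$ so late that all the eventual properties above hold on $[t_j-j,\infty)$. By the Arzel\`a--Ascoli theorem, a subsequence of $\xi_j(t_j+\cdot)$ converges locally uniformly to a bounded entire solution of \eqref{tilt}. This solution differs from $S$ and never enters $U_N$. That contradicts Proposition~\ref{P1} and proves the claim.

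Equation \eqref{yaw} now holds for large $t$ with $\epsilon=O(\eta+\delta)$. Prescribe neighborhoods of the four equilibria of Theorem~\ref{T1}. By $(*)$, if $\eta$ and then $\delta$ are small enough, every solution eventually stays in one of them. For the three unstable equilibria we take the neighborhoods of Lemma~\ref{Lnull}, which retain only a null set of initial conditions.

Near $(0,I)$, the perturbation of the vector field is $O(\delta|x|+|d|)$. Let $L$ be a quadratic Lyapunov function of the Hurwitz linearization, in local coordinates. On a fixed small neighborhood, for small $\delta$ and large $t$,
\[
\dot L\le-\alpha L+\Gamma'|d|\sqrt L
\]
with constants $\alpha,\Gamma'>0$. We prescribe this neighborhood for $(0,I)$. Both conclusions follow by comparison.
\end{proof}

\section{Examples}\label{examples}

\subsection{Kalman Gains}
At $(0,I)$, the variables $\zeta=(x,Q_{13},Q_{23})\in\mathbb R^5$ of \eqref{err} obey the linearized equation $\dot\zeta=(F-GC)\zeta$, where
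\[
F=\begin{bmatrix}0_{3\times3}&g\,[e_1\ e_2]\\0_{2\times3}&0_{2\times2}\end{bmatrix},\qquad
C=\begin{bmatrix}I&0_{3\times2}\end{bmatrix},\qquad
G=\begin{bmatrix}K\\ [e_1\ e_2]^TM\end{bmatrix}.
\]
Choose positive weights $\mathcal Q=\diag(\alpha_h,\alpha_h,\alpha_z,\alpha_\gamma,\alpha_\gamma)$ and $\mathcal R=\diag(\rho_h,\rho_h,\rho_z)$. Set the third row of $M$ to zero, and let
\begin{equation}\label{ric}
G=\Sigma C^T\mathcal R^{-1},\qquad
\dot\Sigma=F\Sigma+\Sigma F^T+\mathcal Q-\Sigma C^T\mathcal R^{-1}C\Sigma .
\end{equation}
Then \eqref{obs} is a right-invariant extended Kalman filter \cite{BB} for velocity and tilt, with constant weights, completed by the fixed yaw gain $k_2^r$.

\begin{coro}
For all such weights, all $k_2^r>0$ and every positive definite $\Sigma(0)$, the error of the filter \eqref{obs}, \eqref{ric} converges exponentially to $(0,I)$ for almost every initial estimate.
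\end{coro}
\begin{proof}
The pair $(F,C)$ is observable and $\mathcal Q>0$. Hence $\Sigma(t)$ converges to the unique positive definite stationary solution of \eqref{ric} \cite{KB}. The stationary equation splits into one scalar integrator and two identical double integrators. Solving it shows that $(K,M)$ converges to \eqref{iso} with
\[
k_1^v=\sqrt{\alpha_z/\rho_z},\qquad k_1^r=\sqrt{\alpha_\gamma/\rho_h},\qquad
k_1^v+k_2^v=\sqrt{\alpha_h/\rho_h+2gk_1^r}.
\]
Theorem~\ref{T2} applies with $d\equiv0$.
\end{proof}

If $\alpha_h=\alpha_z$ and $\rho_h=\rho_z$, the limiting gains satisfy $k_2^v>0$ and $gk_1^r=k_1^vk_2^v+\frac12(k_2^v)^2$. They therefore lie outside both regions covered by \cite{HMH,BBCC}, whatever the noise levels. The corollary does not cover filters whose weights depend on the estimate.

\subsection{Anisotropic Gains}
Theorem~\ref{T2} tolerates a small difference between the gains of the two horizontal axes. A large difference can create a second attracting region.

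\begin{propo}\label{P3}
Let $m_3>0$, and take in \eqref{obs}
\[
K=\diag(\tfrac14,15,25),\qquad M=\tfrac3g\diag(1,8,0),\qquad k_2^r=\tfrac{3}{m_1m_3}.
\]
Then $(0,I)$ is locally exponentially stable. However, if $m_1/m_3$ is small enough, there is a nonempty open set of initial estimates for which the angle between $\hat R^Te_3$ and $R^Te_3$ exceeds $45^\circ$ for all $t\ge0$.
\end{propo}
\begin{proof}
Rescaling $x$, we may assume $g=3$. Put $n=3Qe_3$ and $\mu=3m_1/m_3$. Then \eqref{err} gives
\begin{equation}\label{cex}
\dot x=\Omega\times x+n-3e_3-Kx,\qquad \dot n=\Omega\times n,\qquad
\Omega=(8x_2,\,-x_1,\,-n_2-\mu Q_{21})^T .
\end{equation}
The characteristic polynomial of \eqref{err} at $(0,I)$ is
\[
(\lambda^2+\tfrac14\lambda+3)(\lambda^2+15\lambda+24)(\lambda+25)(\lambda+\mu),
\]
which is Hurwitz.

With the term $\mu Q_{21}$ removed, \eqref{cex} is an autonomous system in $(x,n)$, with $|n|=3$. It has the equilibrium
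\[
x^*=(2,\tfrac18,\tfrac18)^T,\qquad n^*=(1,-2,2)^T .
\]
Indeed, $\Omega=n^*$ there, and $n^*\times x^*+n^*-3e_3=(\frac12,\frac{15}8,\frac{25}8)^T=Kx^*$. In the coordinates $(x_1,x_2,x_3,n_1,n_2)$, the Jacobian at this point is
\[
J=\begin{bmatrix}
-3/8&-2&-2&1&1/8\\
2&-16&-1&0&-1\\
4&2&-25&-1/2&1\\
-2&0&0&1&-6\\
0&-16&0&5/2&-2
\end{bmatrix},
\]
and
\[
8\det(\lambda I-J)=8\lambda^5+339\lambda^4+3758\lambda^3+8261\lambda^2+55026\lambda+13816 .
\]
The first column of the Routh array, rounded to integers, is $8$, $339$, $3563$, $3057$, $38595$, $13816$. So $J$ is Hurwitz.

Take a small open sublevel set of a quadratic Lyapunov function around $(x^*,n^*)$. Since $|\mu Q_{21}|\le\mu$, this set is forward invariant for \eqref{cex} when $\mu$ is small enough. The cosine of the tilt error is $n_3/3$, which on this set is close to $2/3<\cos45^\circ$. The preimage of the set under $(x,Q)\mapsto(x,3Qe_3)$ is the required open set.
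\end{proof}

\section{Conclusion}
For the constant-gain observer of \cite{HMH}, local and almost global asymptotic stability are equivalent, and \eqref{new} lists all stabilizing gains. The observer can thus be tuned from its linearization alone, while roll and pitch remain independent of the magnetometer. In the Hurwitz case the result is robust, and it covers Kalman gains with constant, horizontally isotropic weights. The equivalence fails for some anisotropic gains, and a classification of general gain matrices remains open.

\begin{thebibliography}{9}
\bibitem{BMR} S.~Bonnabel, P.~Martin, and P.~Rouchon. Symmetry-preserving observers. \emph{IEEE Trans. on Automatic Control}, 53(11):2514--2526, 2008.

\bibitem{HMH} M.-D. Hua, P.~Martin, and T.~Hamel. Velocity-aided attitude estimation for accelerated rigid bodies. arXiv:1411.3953, 2014. See also: Stability analysis of velocity-aided attitude observers for accelerated vehicles. \emph{Automatica}, 63:11--15, 2016. Our numbering refers to the arXiv paper.

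\bibitem{BBCC} M.~Benallegue, A.~Benallegue, R.~Cisneros, and Y.~Chitour. Velocity-aided IMU-based attitude estimation. arXiv:2002.10205, 2020.

\bibitem{MSHH} P.~Martin, I.~Sarras, M.-D. Hua, and T.~Hamel. A global exponential observer for velocity-aided attitude estimation. arXiv:1608.07450, 2016.

\bibitem{NBH} M.~Nyoba Tchonkeu, S.~Berkane, and T.~Hamel. Pitot-aided attitude and air velocity estimation with almost global asymptotic stability guarantees. arXiv:2602.08273, 2026.

\bibitem{BBH} T.~Bouazza, S.~Berkane, and T.~Hamel. A geometric observer for visual-inertial odometry using optical-flow constraints. arXiv:2611.20098, 2026.

\bibitem{BB} A.~Barrau and S.~Bonnabel. The invariant extended Kalman filter as a stable observer. \emph{IEEE Trans. on Automatic Control}, 62(4):1797--1812, 2017.

\bibitem{AP} D.~Angeli and L.~Praly. Stability robustness in the presence of exponentially unstable isolated equilibria. \emph{IEEE Trans. on Automatic Control}, 56(7):1582--1592, 2011.

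\bibitem{KB} R.~E. Kalman and R.~S. Bucy. New results in linear filtering and prediction theory. \emph{Journal of Basic Engineering}, 83(1):95--108, 1961.
\end{thebibliography}

\end{document}
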